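\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\post}{\pi_{n,\alpha}}
\newcommand{\vb}{\tilde\pi_{n,\alpha}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\begin{document}
\title[Critical Temperature for Markov Models]{The Critical Temperature of Variational Tempered Posteriors for Misspecified Markov Models}
\author{Claude}
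\date{Autonomous unpublished manuscript}

\begin{abstract}
Markov models are often fitted to time series that they do not describe exactly, and raising the likelihood to a power $\alpha<1$ is a common Bayesian safeguard. For independent data and a convex model, every $\alpha<1$ gives consistency under a prior mass condition alone. We determine the threshold for this property when a Markov model of order $k$ is fitted to any stationary ergodic process with finite information rate and an atomless marginal. For convex models the threshold is exactly $1/(k+1)$, whatever the mixing properties of the data. Below it, the tempered posterior and its variational approximations are consistent, with no testing, entropy or mixing conditions. Above it, even the posterior mean can be inconsistent under arbitrarily slight misspecification. For models that contain the true law of an observation given its $k$ predecessors, the threshold is given by an entropy formula. It equals one if and only if the data are Markov of order $k$, and it equals $1/(1+|\phi_2|)$ when a first-order model is fitted to a Gaussian AR(2) series with second coefficient $\phi_2$.
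\end{abstract}
\maketitle

\section{Introduction}
This paper determines how strongly the likelihood of a Markov model must be tempered for Bayesian inference to be robust to misspecification. A tempered posterior combines the prior with the likelihood raised to a power $\alpha$, which we call the temperature. A variational Bayes (VB) approximation replaces it by the closest member of a tractable family. When the model is wrong, one hopes that both concentrate at the kernel closest to the data in Kullback--Leibler (KL) divergence. The appeal of tempering is that this should require only enough prior mass near that kernel.

For independent and identically distributed (i.i.d.) data the picture is well understood. In a well-specified model, prior mass gives Hellinger consistency at every $\alpha<1$ \cite{WH,Zhang}, and the argument extends to VB \cite{AR}. The same temperatures work under misspecification if the model is convex \cite{BPY,GM}, while nonconvex models can fail \cite{GvO}. At $\alpha=1$ weak consistency survives \cite{Schwartz,KvdV}, but Hellinger consistency need not \cite{BSW}.

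Banerjee, Rao and Honnappa \cite{BRH} carried the PAC-Bayesian analysis of VB over to Markov models. They were motivated by robustness, and they asked how the ergodic properties of the data affect the bounds. Their result for misspecified models \cite[Theorem 5.1]{BRH} contains the KL divergence between the path law of the data and the model. This term is typically of order $n$, so the result does not show convergence to the best kernel. The convexity argument of \cite{BPY} does not close the gap, because a convex set of kernels does not generate a convex set of path laws. Shalizi \cite{Shalizi} and Mildner \cite{Mildner} obtain concentration under misspecification from further hypotheses, which in \cite{Shalizi} include uniform convergence on sieves. Recent bounds for bounded losses require a pseudo-spectral gap \cite{KA}, and those for least squares require $\beta$-mixing and a norm comparison on the class \cite{ZTPM}. To our knowledge, the temperatures at which prior mass alone suffices have not been identified.

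Section~\ref{sec:conc} gives the positive results. We show that a stationary ergodic process with finite information rate has a single typical event on which all likelihood ratios obey an exponential moment bound. This yields a PAC-Bayes inequality that is uniform over models and priors. In particular, VB is consistent for every convex model of order $k$ when $\alpha<1/(k+1)$. No mixing is assumed, and likelihood ratios may be unbounded.

Section~\ref{sec:convex} shows that $1/(k+1)$ is the exact threshold for every such process with an atomless marginal, including i.i.d.\ ones. Thus the critical temperature of a first-order model is $1/2$. Mixing does not move the threshold. It enters the rate of convergence through an additive term that does not depend on the model.

Section~\ref{sec:nonmarkov} treats the case in which only the Markov assumption is wrong: the model contains the true law of an observation given its $k$ predecessors, but the data have longer memory. We find the exact threshold here as well. It is strictly below one for every process that is not Markov of order $k$. For a first-order model fitted to a second-order chain it is a hypercontractivity constant.

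The mechanism is simple to describe. On a continuous state space no value is observed twice, so a prior can hide a label at each data point and pay for it once. Each observation enters $k+1$ factors of the likelihood, so the label can be rewarded $k+1$ times. Labels can also pass information forward, which lets a mixture of Markov kernels imitate a hidden Markov model. Priors that oscillate randomly on a fine grid go back to Barron's counterexample \cite{BSW}. For overlapping functions of independent variables, a factor $k+1$ is familiar from Shearer's lemma \cite{CGFS} and from chromatic bounds \cite{Janson,RSS}. We use both ideas.

\subsection{Notations and Definitions}
Let $(X_t)_{t\in\mathbb Z}$ be a stationary ergodic process on a Borel set $S\subseteq\mathbb R^d$, with marginal law $q$. Fix $k\ge1$. We write $X_i^j=(X_i,\dots,X_j)$ and $Z_t=X_{t-k}^t$, and we let $\mu$ be the law of $Z_t$. The data are $X_{1-k}^n$. The symbols $\K$, $I$ and $\Law$ denote KL divergence, mutual information and law, and $\mu(g)=\int g\,d\mu$. All auxiliary spaces are standard Borel. The following assumption is in force throughout, except in Proposition~\ref{prop:sticky}.

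\begin{assumption}\label{as:info}
The information rate $\cI=I(X_0;X_{-\infty}^{-1})$ is finite.
\end{assumption}

This covers Markov chains with $I(X_0;X_1)<\infty$, hidden Markov models with finitely many hidden states, and Gaussian processes with a log-integrable spectral density. It does not imply mixing. By the chain rule $\K(\Law(X_1^j),q^{\otimes j})\le j\cI$. Hence the law of $X_0$ given $X_{-k}^{-1}=x$ has a density $f_0(y|x)$ with respect to $q$, which we take to be normalized for every $x$. We regard transition densities as functions on $S^{k+1}$ and put $\cI_k=\mu(\log f_0)=I(X_0;X_{-k}^{-1})$.

A \emph{model} is a jointly measurable family of transition densities $p_\theta(y|x)$, $x\in S^k$, with respect to a $\sigma$-finite measure that dominates $q$. Fix a target $\theta_*$ with $p_{\theta_*}>0$ $\mu$-a.e., and set
\[
g_\theta=\frac{p_\theta}{p_{\theta_*}},\qquad r_n(\theta)=-\sum_{t=1}^n\log g_\theta(Z_t),
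\]
with $g_\theta=0$ where $p_{\theta_*}=0$. We consider two classes of models.
\begin{itemize}
\item[(C)] $\mu(g_\theta)\le1$ for every $\theta$.
\item[(T)] $p_{\theta_*}(\cdot|x)$ is the true conditional density of $X_0$ given $X_{-k}^{-1}=x$.
\end{itemize}
Condition (T) implies (C). By Jensen's inequality, (C) implies that $\theta_*$ minimizes the KL risk $\mu(-\log g_\theta)$. Conversely, (C) holds if $\theta_*$ is a minimizer and the set of kernels is convex \cite{KvdV}: divide $\mu(\log(1+s(g_\theta-1)))\le0$ by $s$ and let $s\downarrow0$. It is called the central condition in \cite{GM}.

Our loss is
\[
\ell(\theta)=2\bigl(1-\mu(\sqrt{g_\theta})\bigr).
\]
Under (C) we have $\mu((\sqrt{g_\theta}-1)^2)\le\ell(\theta)\le2$. Under (T), $\ell$ is the squared Hellinger distance between the kernels, averaged over the stationary law. Weak convergence is measured by $\Delta_R(g)=\mu(g\one_R)-\mu(R)$, where $R\subseteq S^{k+1}$ is a \emph{rectangle}, that is, a product of Borel sets. By the Cauchy--Schwarz inequality,
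\begin{equation}\label{eq:weak}
\Delta_R(g)^2\le\mu(|g-1|)^2\le 8\bigl(1-\mu(\sqrt g)\bigr)\qquad\text{whenever }\mu(g)\le1 .
\end{equation}

For a prior $\pi$ and a family $\mathcal F$ of distributions, the tempered posterior and its VB approximation are
\[
\post(d\theta)\propto e^{-\alpha r_n(\theta)}\pi(d\theta),\qquad \vb\in\arg\min_{\rho\in\mathcal F}\K(\rho,\post).
\]
For $\alpha\le1$ the normalizing constant is a.s.\ finite, since the marginal likelihood is a density. We assume that a measurable minimizer exists. If $\mathcal F$ contains all distributions, then $\vb=\post$.

\begin{assumption}\label{as:prior}
There are $\epsilon_n\to0$ and $\rho_n\in\mathcal F$ with $\int\E[r_n(\theta)]\rho_n(d\theta)\le n\epsilon_n$ and $\K(\rho_n,\pi)\le n\epsilon_n$.
\end{assumption}

These are the hypotheses of \cite[Theorem 5.1]{BRH}, centered at $\theta_*$ and without the variance condition. For the exact posterior they hold whenever $\pi$ charges every KL neighborhood of $\theta_*$.

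\subsubsection{Labellings}
The threshold under (T) is expressed through the following quantity.

\begin{defn}
A labelling consists of a process $(U_t)$ that is jointly stationary with $(X_t)$, and a probability kernel $\nu(du|x)$ from $S$ to the label space. Put
\[
D_j=\E\,\K\Bigl(\Law(U_1^j\mid X_1^j),\ \bigotimes_{i=1}^j\nu(\cdot|X_i)\Bigr).
\]
The cost of the labelling is $\cC=\lim_jD_j/j$. When this is finite, the gain is $\cG=D_{k+1}-D_k$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_k=\sup\{\cG/\cC:\ 0<\cC<\infty\}.
\end{equation}
\end{defn}

The sequence $D_j$ is superadditive by (F2) in Appendix~\ref{app:facts}, so $\cC=\sup_jD_j/j$ and $\cG\le(k+1)\cC$. Labels that are i.i.d.\ and independent of the data, with constant $\nu$, have $\cG=\cC$. Therefore $1\le\Gamma_k\le k+1$, and $\cG\le\Gamma_k\cC$ whenever $\cC<\infty$. By the chain rule,
\begin{equation}\label{eq:gain}
\cG=\E\,\K\Bigl(\Law(X_0,U_0\mid X_{-k}^{-1},U_{-k}^{-1}),\ f_0(y|X_{-k}^{-1})\,q(dy)\,\nu(dv|y)\Bigr).
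\end{equation}

\section{A Concentration Bound for the Hellinger Risk}\label{sec:conc}
In the i.i.d.\ theory, (C) bounds the moments of the likelihood ratio because expectations factorize. Our first result is the substitute for this step. Its event does not depend on the function $g$.

\begin{proposition}\label{prop:moment}
Fix $\epsilon\in(0,1)$, $\gamma\in(0,1/\Gamma_k)$ and a rectangle $R$. For all large $n$ there is an event $\Omega_n$, of probability at least $1-\epsilon$, such that the following hold for every measurable $g\ge0$.
\begin{enumerate}
\item $\E\bigl[\one_{\Omega_n}\prod_{t=1}^ng(Z_t)^{1/(k+1)}\bigr]\le e^{n\epsilon}\mu(g)^{n/(k+1)}$.
\item If $\mu(g)\le1$, the same expectation is at most $\exp\{n\epsilon-n\Delta_R(g)^2/(4k+4)\}$.
\item If $\E[g(Z_0)\mid X_{-k}^{-1}]\le1$ a.s., then $\E\bigl[\one_{\Omega_n}\prod_{t=1}^ng(Z_t)^{\gamma}\bigr]\le e^{n\epsilon}$.
\end{enumerate}
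\end{proposition}

The proof is in Appendix~\ref{app:proofs}, as are the proofs of the later results. Up to a small exponential factor, the observations are conditionally independent given their cells in a fine finite partition. The ergodic theorem controls the cells, and the positions inside the cells act as labels. Integrating over the prior gives the following bound.

\begin{theorem}\label{thm:main}
Suppose that either (C) holds and $0<\alpha<1/(k+1)$, or (T) holds and $0<\alpha<1/\Gamma_k$. There is $c>0$ such that, for every $\epsilon\in(0,1)$ and all $n\ge n_0(\epsilon)$, with probability at least $1-2\epsilon$,
\begin{equation}\label{eq:pac}
c\int\ell\,d\rho\le\frac{\alpha\int r_n\,d\rho+\K(\rho,\pi)+\log(1/\epsilon)}{n}+\epsilon
\end{equation}
for all $\rho$ that integrate $r_n$. Neither $c$ nor $n_0$ depends on the model or the prior. In the first case one may take $c=\min\{\alpha,\frac1{k+1}-\alpha\}$. Under Assumption~\ref{as:prior},
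\[
\E\int\ell\,d\vb\longrightarrow0 .
\]
\end{theorem}

Since $\ell$ is bounded, the convergence also holds for non-stationary data whose law is absolutely continuous with respect to the stationary one. At the boundary we obtain an analogue of Schwartz's theorem.

\begin{corollary}\label{cor:critical}
Suppose that (C) and Assumption~\ref{as:prior} hold, and let $\alpha=1/(k+1)$. Then $\E\int\Delta_R(g_\theta)^2\,\vb(d\theta)\to0$ for every rectangle $R$.
\end{corollary}

\section{Convex Markov Models}\label{sec:convex}
We now show that the first range in Theorem~\ref{thm:main} cannot be enlarged beyond its endpoint, for any data-generating law with an atomless marginal.

\begin{theorem}\label{thm:convex}
Suppose that $q$ has no atoms, and let $\alpha>1/(k+1)$ and $s\in(0,1)$. There is a convex model of densities with respect to $q$ that satisfies (C), with $p_{\theta_*}\ge(1-s)f_0$ and $1/2\le g_\theta\le2$, and there are a prior with $\pi(\{\theta_*\})=1/2$ and a constant $c>0$, such that
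\[
\post\bigl(\mu(g_\theta)\le1-c\bigr)\longrightarrow1\qquad\text{a.s.}
\]
\end{theorem}

Here Assumption~\ref{as:prior} holds with $\epsilon_n=(\log2)/n$, and the KL divergence from $f_0$ to the model is at most $-\log(1-s)$. So the misspecification can be as slight as we wish. By \eqref{eq:weak} the Hellinger risk stays bounded away from zero. The posterior mean is also inconsistent, because $\mu(g_\theta)$ is linear in the kernel.

Below the threshold, the rate is that of the i.i.d.\ theory plus a term determined by the data. Let $\varphi_t$ be the density, with respect to $\mu$, of the law of $Z_t$ given $X_{-\infty}^{t-k-1}$. It exists because $I(Z_t;X_{-\infty}^{t-k-1})\le(k+1)\cI$. Put $\bar\varphi=n^{-1}\sum_{t=1}^n\varphi_t$.

\begin{theorem}\label{thm:rate}
Suppose that (C) and Assumption~\ref{as:prior} hold, and that $\beta=(k+1)\alpha\in(0,1)$. Let $\Xi_n=\mu\bigl((2\bar\varphi-1)_+^{1/(1-\beta)}\bigr)-1$. Then, for every $n$,
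\[
\E\int\ell\,d\vb\le\frac{2(k+1)(1+\alpha)\epsilon_n+\E\,\Xi_n}{\min\{\beta,1-\beta\}} .
\]
Moreover, $\E\,\Xi_n=O(1/n)$ in each of the following cases:
\begin{enumerate}
\item the data form a Markov chain with summable strong mixing coefficients and a bounded transition density with respect to $q$;
\item the data are a Gaussian AR(1) series and $\beta\le1/2$.
\end{enumerate}
\end{theorem}

Fast mixing cannot replace Assumption~\ref{as:info}. The chain in the next example is uniformly ergodic, and no fixed temperature protects against it.

\begin{proposition}\label{prop:sticky}
Let $X_t=X_{t-1}$ with probability $s\in(0,1)$, and otherwise let $X_t$ be a fresh uniform point of $[0,1]$. Let the model consist of all densities on $[0,1]$, so that $p_{\theta_*}=1$ and (C) holds. For every $\alpha>0$ there is a prior with $\pi(\{\theta_*\})=1/2$ such that $\post\bigl(\int_0^{1/2}p_\theta=3/4\bigr)\to1$ a.s.
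\end{proposition}

\section{Non-Markov, Ergodic Data-Generating Models}\label{sec:nonmarkov}
A fully nonparametric Markov model always satisfies (T), and one might expect it to learn the conditional law $f_0$ whatever the memory of the data. Together with Theorem~\ref{thm:main}, the next result shows that the critical temperature for this is exactly $1/\Gamma_k$.

\begin{theorem}\label{thm:true}
Suppose that $q$ has no atoms, and let $\alpha>1/\Gamma_k$. There are a model that satisfies (T), with $\log g_\theta$ uniformly bounded, a prior with $\pi(\{\theta_*\})=1/2$, a rectangle $R$ and a number $c\ne0$, such that
\[
\post\bigl(|\Delta_R(g_\theta)-c|\le|c|/2\bigr)\longrightarrow1\qquad\text{a.s.}
\]
\end{theorem}

To evaluate $\Gamma_k$ we use the following coefficient. Without the conditioning, it is the information-theoretic form of a hypercontractivity exponent \cite{Nair}.

\begin{defn}
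For random variables $A,B,C$, let $\tau(A,B|C)\in[0,1]$ be the least $\tau\ge0$ such that
\[
I(V;A|C)+I(V;B|C)\le(1+\tau)\,I(V;A,B|C)
\]
for every $V$ jointly distributed with them. Put $\tau_k=\sup_{j>k}\tau(X_{-j}^{-k-1},X_0\mid X_{-k}^{-1})$.
\end{defn}

\begin{theorem}\label{thm:gamma}
The constant in \eqref{eq:Gamma} has the following properties.
\begin{enumerate}
\item $\Gamma_k\le1+k\tau_k$.
\item $\Gamma_k=1$ if and only if the data are Markov of order $k$.
\item $\Gamma_1\ge1+\tau(X_{-1},X_1|X_0)$, with equality if the data are Markov of order two.
\end{enumerate}
\end{theorem}

Thus any memory beyond lag $k$ can mislead the ordinary posterior, and all mildly tempered ones, about a conditional law that the model contains. For Gaussian data the constants are explicit.

\begin{proposition}\label{prop:gauss}
Let the data be a centered real Gaussian process, let $\sigma_j^2$ be the variance of $X_0$ given $X_{-j}^{-1}$, and let $(W_t)$ denote Gaussian innovations.
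\begin{enumerate}
\item $\Gamma_k\le1+k\sqrt{1-\sigma_\infty^2/\sigma_k^2}$.
\item If $X_t=\phi_1X_{t-1}+\phi_2X_{t-2}+W_t$, then $\Gamma_1=1+|\phi_2|$.
\item If $X_t=\phi X_{t-k-1}+W_t$, then $\Gamma_k\to k+1$ as $\phi\uparrow1$.
\end{enumerate}
\end{proposition}

By part (iii), no temperature above $1/(k+1)$ works for all data-generating laws, even when the model contains the true conditional law.

\section{Conclusion}
We have found the critical temperature for consistency under prior mass alone, for every stationary ergodic process with finite information rate and an atomless marginal. It is $1/(k+1)$ for convex models of order $k$, and $1/\Gamma_k$ when only the Markov assumption is wrong. These are worst-case statements over priors. The priors in our counterexamples depend on the data-generating law and charge very rough kernels, so smoother priors may tolerate higher temperatures. We have not settled Hellinger consistency at the critical values themselves. It also remains open to evaluate $\Gamma_k$ in closed form for general Gaussian processes, and to estimate it from data.

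\appendix
\section{Facts Related to Relative Entropy}\label{app:facts}
We use the following standard results. See \cite{Gray} for the first three.
\begin{itemize}[leftmargin=*]
\item[(F1)] (Donsker--Varadhan) If $Q$ integrates $\psi$, then $Q(\psi)\le\K(Q,P)+\log P(e^\psi)$, with equality if $dQ\propto e^\psi dP$.
\item[(F2)] $\K$ is convex and satisfies the chain rule. If $P$ is a product measure, then $\K(Q,P)$ is at least the sum of the divergences of the marginals on disjoint sets of coordinates.
\item[(F3)] (Dobrushin) $\cI$ is the supremum of $I(\xi_0;\xi_{-j}^{-1})$ over $j$ and over finite partitions of $S$, where $\xi_t$ is the cell of $X_t$.
\item[(F4)] (Kingman \cite{Kingman}) If $(Y_n)$ is a superadditive process over an ergodic shift and $|Y_n|\le Cn$, then $Y_n/n\to\lim\E Y_n/n$ a.s.
\item[(F5)] (Nelson \cite{Nelson}) If $(A,B)$ is a Gaussian pair with correlation $\phi$, then $\E[F(A)G(B)]\le\|F(A)\|_{1+|\phi|}\|G(B)\|_{1+|\phi|}$.
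\end{itemize}

\begin{lemma}\label{lem:basic}
Under (C) and Assumption~\ref{as:prior}, every bounded function $\psi$ of $\theta$ satisfies
\[
\vb(\psi)\le\alpha\rho_n(r_n)+n\epsilon_n+\log\pi(e^{\psi-\alpha r_n})\quad\text{a.s.}
\]
Moreover, $\E|\rho_n(r_n)|\le n(\epsilon_n+4\sqrt{\epsilon_n})$.
\end{lemma}

\begin{proof}
We have $\log^+g_\theta\le2|\sqrt{g_\theta}-1|$ and $\mu((\sqrt{g_\theta}-1)^2)\le\ell(\theta)\le\mu(-\log g_\theta)$. Hence $\mu(|\log g_\theta|)\le\mu(-\log g_\theta)+4\mu(-\log g_\theta)^{1/2}$, which gives the second claim. For the first, (F1) and the optimality of $\vb$ give $\vb(\psi)\le\K(\rho_n,\post)+\log\post(e^\psi)$. The normalizing constant of $\post$ cancels between the two terms.
\end{proof}

\section{A Prior That Stores Labels}
The following construction is used for Theorems~\ref{thm:convex} and~\ref{thm:true}. A label window is written $(u,v)$, where $u$ holds the first $k$ labels.

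\begin{lemma}\label{lem:plant}
Suppose that $q$ has no atoms. Let $f_*$ be a transition density with respect to $q$ that is positive $\mu$-a.e. Let $(U,\nu)$ be a labelling, and let $h$ be measurable with $0<b\le h\le b'<\infty$ and
\begin{equation}\label{eq:norm}
\iint h(x,y;u,v)\,\nu(dv|y)\,f_*(y|x)\,q(dy)=1\qquad\text{for all }x,u .
\end{equation}
Let $\bar h(z)$ be the mean of $h(z;\cdot)$ under $\bigotimes_i\nu(\cdot|z_i)$. Assume that
\[
\alpha\,\E\log h(Z_0;U_{-k}^0)>\cC .
\]
Then, for every rectangle $R$ and $\eta>0$, there are a model with $p_{\theta_*}=f_*$ and a prior with $\pi(\{\theta_*\})=1/2$ such that $\post(\{\theta_*\})\to0$ a.s., and every $\theta\ne\theta_*$ satisfies
\[
b/b'\le g_\theta\le b'/b,\qquad|\Delta_R(g_\theta)-\Delta_R(\bar h)|\le\eta .
\]
\end{lemma}

\begin{proof}
\textit{Part 1: Random kernels.} Represent $\nu(\cdot|x)$ as the law of $\Phi(x,V)$, with $\Phi$ measurable and $V$ uniform on $[0,1]$. At level $j$, let $\omega$ assign independent uniform variables to the dyadic cubes of side $2^{-j}$. Give the point $x$ the label $u_\omega(x)=\Phi(x,V)$, where $V$ is the variable of its cube. Define
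\[
h_\omega(z)=h(z;u_\omega(z_0),\dots,u_\omega(z_k)),\quad N_\omega(x)=\int h_\omega(x,y)f_*(y|x)q(dy),\quad g_\omega=\frac{h_\omega}{N_\omega}.
\]
Then $g_\omega f_*$ is a transition density and $b/b'\le g_\omega\le b'/b$.

Finitely many distinct points lie in different cubes for large $j$, and then have independent labels. Since $q$ has no atoms, bounded convergence and \eqref{eq:norm} show that the first two $\omega$-moments of $N_\omega(x)$ tend to $1$, for every $x$ with distinct coordinates. Thus $N_\omega(x)\to1$ in probability. Under $\mu\otimes\mu$ all coordinates are a.s.\ distinct, so the same computation gives $\mu(h_\omega\one_R)\to\mu(\bar h\one_R)$ in probability. By bounded convergence this also holds for $g_\omega$. Hence the set $T_j=\{\omega:|\Delta_R(g_\omega)-\Delta_R(\bar h)|\le\eta\}$ has probability tending to one.

\textit{Part 2: The prior.} The observations are a.s.\ distinct. So for fixed $n$, as $j\to\infty$,
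\[
M_{n,j}:=\E_\omega\Bigl[\one_{T_j}\prod_{t=1}^ng_\omega(Z_t)^\alpha\Bigr]\longrightarrow M_n:=\int\prod_{t=1}^nh(Z_t;u_{t-k}^t)^\alpha\prod_{t=1-k}^n\nu(du_t|X_t)\quad\text{a.s.}
\]
Choose $j_n$ so that $P(M_{n,j_n}<M_n/2)\le2^{-n}$. Give mass $1/2$ to $f_*$. For each $n\ge1$, spread mass $1/(2n(n+1))$ over the kernels $g_\omega f_*$ of level $j_n$, according to the law of $\omega$ conditioned on $T_{j_n}$. By the Borel--Cantelli lemma, the posterior odds against $\theta_*$ are a.s.\ eventually at least $M_n/(2n(n+1))$.

\textit{Part 3: Growth of $M_n$.} If we delete from $M_{n+l}$ the factors with $n<t\le n+k$, the integral factorizes. Each deleted factor lies in $[b^\alpha,b'^\alpha]$. With $C=k\alpha\log(b'/b)$, it follows that
\[
\log M_{n+l}\ge\log M_n+\log M_l\circ\mathrm{shift}^n-C .
\]
So (F4) applies to $\log M_n-C$. Applying (F1) to the conditional law of $U_{1-k}^n$ given the data yields
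\[
\E\log M_n\ge\alpha n\,\E\log h(Z_0;U_{-k}^0)-D_{n+k}.
\]
Therefore $n^{-1}\log M_n$ converges a.s.\ to a positive limit, and the odds diverge.
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:moment}}
\textit{Part 1: The event.} Let $\delta=\epsilon/5$. For $m>k$ and $\eta\in(0,1)$ put
\[
n'=n+m-k-1,\qquad\vartheta=(1-\eta)\,\frac{m-k}{m}\,\frac n{n'} .
\]
Fix $m$ large and $\eta$ small so that, for all large $n$,
\begin{equation}\label{eq:theta}
\vartheta\ge\gamma\Gamma_k,\qquad(1-\vartheta)\bigl(\cI+\log(1/\delta)\bigr)\le\delta .
\end{equation}
Call the $n'$ intervals $[i,i+m-1]$ with $2-m\le i\le n-k$ \emph{blocks}, and let $J$ be their union. Each window $[t-k,t]$ with $1\le t\le n$ lies in exactly $m-k$ blocks. Let $P_J$ be the law of $(X_t)_{t\in J}$.

By (F3), choose a finite partition of $S$ with $I(\xi_0;\xi_{-j}^{-1})\ge\cI-\delta^2/2$ for all large $j$. Refine it so that the sides of $R$ are unions of cells, and discard $q$-null cells. Write $\xi(x)$ for the cell of $x$. For a word $\zeta$ of cells, let $q_\zeta=\bigotimes_iq(\cdot|\zeta_i)$, and let $P(\zeta)$ be its probability under the data.

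Define a law $\tilde P$ on $S^J$ by drawing the word $\xi_J$ from its true law, and then drawing the points from $q_{\xi_J}$. By the chain rule,
\[
\K(P_J,\tilde P)=\sum_{j=1}^{|J|-1}\bigl(I(X_0;X_{-j}^{-1})-I(\xi_0;\xi_{-j}^{-1})\bigr)\le n\delta^2
\]
for large $n$. On each word $\zeta$ of length $k+1$ with $P(\zeta)>0$, put $\Lambda=d\mu(\cdot|\zeta)/dq_\zeta$. Then $\mu(\log\Lambda)\ge0$. Let $\Omega_n$ be the event on which:
\begin{itemize}
\item[(a)] $dP_J/d\tilde P\le e^{n\delta}$;
\item[(b)] $\sum_{t=1}^n\log\Lambda(Z_t)\ge-n\delta$ and $\sum_{t=1}^n\log f_0(Z_t)\ge n(\cI_k-\delta)$;
\item[(c)] each word $\zeta$ of length $k+1$ has frequency at most $e^\delta P(\zeta)$ among the $n$ windows, and each word of length $m$ has frequency at most $P(\zeta)/(1-\eta)$ among the blocks.
\end{itemize}
Since $\E\log^+(dP_J/d\tilde P)\le n\delta^2+1$, condition (a) fails with probability at most $2\delta$ for large $n$. Conditions (b) and (c) hold with probability tending to one, by the ergodic theorem. Thus $P(\Omega_n)\ge1-\epsilon$. Let $\Omega'\subseteq S^J$ be the set defined by (c). It depends only on $\xi_J$.

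\textit{Part 2: Claims (i) and (ii).} We may assume $\mu(g)<\infty$. Let $\bar g$ be the conditional expectation of $g$, under $\mu$, given the cells of the window. Windows whose indices agree modulo $k+1$ are disjoint, so under $\tilde P$ they are independent given $\xi_J$. H\"older's inequality over the $k+1$ residue classes gives
\[
\E_{\tilde P}\Bigl[\prod_{t=1}^n(g\Lambda)(Z_t)^{1/(k+1)}\Bigm|\xi_J\Bigr]\le\prod_{t=1}^n\bar g(Z_t)^{1/(k+1)} .
\]
On $\Omega'$, the AM--GM inequality gives $\prod_t\bar g(Z_t)^{1/2}\le(e^\delta\mu(\sqrt{\bar g}))^n$. Together with (a) and (b), this yields
\[
\E\Bigl[\one_{\Omega_n}\prod_{t=1}^ng(Z_t)^{1/(k+1)}\Bigr]\le e^{3n\delta}\mu(\sqrt{\bar g})^{2n/(k+1)} .
\]
Claim (i) follows from $\mu(\sqrt{\bar g})^2\le\mu(g)$. Claim (ii) follows from \eqref{eq:weak} applied to $\bar g$, because $\Delta_R(\bar g)=\Delta_R(g)$.

\textit{Part 3: Reduction of (iii) to a labelling.} After changing $g$ on a $\mu$-null set, we have $\int g(x,y)f_0(y|x)q(dy)\le1$ for every $x$. By monotone convergence we may assume that $gf_0$ is bounded. Put $f=\delta+(1-\delta)gf_0$, so that $\int f(y|x)q(dy)\le1$. Let $dQ\propto\one_{\Omega'}\prod_{t=1}^nf(Z_t)^\gamma\,d\tilde P$. By (F1),
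\begin{equation}\label{eq:gibbs}
\log\E_{\tilde P}\Bigl[\one_{\Omega'}\prod_{t=1}^nf(Z_t)^\gamma\Bigr]=n\gamma a-\K(Q,\tilde P),\qquad a:=\frac1n\sum_{t=1}^n\E_Q\log f(Z_t).
\end{equation}
Let $\bar Q$ be the law on $S^m$ obtained by averaging the marginals of $Q$ over the blocks. For words $\zeta$ of length $m$ with $P(\zeta)>0$, condition (c) gives $w_\zeta:=(1-\eta)\bar Q(\zeta)/P(\zeta)\le1$. Other words have $\bar Q(\zeta)=0$. Put
\[
\kappa_\zeta=w_\zeta\,\bar Q(\cdot|\zeta)+(1-w_\zeta)\,q_\zeta .
\]
We now label the true process with labels in $S$. Cut $\mathbb Z$ into intervals of length $m$, using an independent uniform phase. Given the process and the phase, label the intervals independently, drawing from $\kappa_\zeta$ on an interval whose word is $\zeta$. Take $\nu(\cdot|x)=q(\cdot|\xi(x))$.

\textit{Part 4: Its cost.} By convexity, conditioning on the phase and on the whole process can only increase $D_j$. Hence
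\begin{align*}
\cC&\le\frac1m\sum_\zeta P(\zeta)\K(\kappa_\zeta,q_\zeta)\le\frac1m\sum_\zeta\bar Q(\zeta)\K(\bar Q(\cdot|\zeta),q_\zeta)\\
&\le\frac1{mn'}\sum_{\text{blocks }B}\E_Q\,\K\bigl(Q(X_B\in\cdot\mid\xi_J),q_{\xi_B}\bigr)
\le\frac1{n'}\E_Q\,\K\bigl(Q(\cdot|\xi_J),q_{\xi_J}\bigr)\le\frac{\K(Q,\tilde P)}n .
\end{align*}
The second and third inequalities use convexity. For the fourth, split the blocks into $m$ families of disjoint blocks and apply (F2). The last is the chain rule.

\textit{Part 5: Its gain.} Let $\bar f_0(y|x)=P(\xi_0=\xi(y)\mid X_{-k}^{-1}=x)/q(\xi(y))$. Put $h(x,y;u,v)=f(v|u)/\bar f_0(y|x)$, and $h=0$ where the denominator vanishes. Summing over the cell of $y$ gives
\[
\iint h(x,y;u,v)\,\nu(dv|y)f_0(y|x)q(dy)\le\int f(v|u)q(dv)\le1 .
\]
Also $\mu(\log\bar f_0)=I(\xi_0;X_{-k}^{-1})\le\cI_k$. So \eqref{eq:gain} and (F1) give $\cG\ge\E\log f(U_{-k}^0)-\cI_k$.

The labels of one interval have law $\sum_\zeta P(\zeta)\kappa_\zeta\ge(1-\eta)\bar Q$. The window $[-k,0]$ occupies each of the $m-k$ positions inside an interval with probability $1/m$. Since $\log(f/\delta)\ge0$, and each of the $n$ windows lies in $m-k$ blocks,
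\[
\E\log\frac{f(U_{-k}^0)}\delta\ge\frac{1-\eta}m\cdot\frac{m-k}{n'}\sum_{t=1}^n\E_Q\log\frac{f(Z_t)}\delta=\vartheta\,(a-\log\delta).
\]
By \eqref{eq:theta}, it follows that $\cG\ge\vartheta(a-\cI_k)-\delta$.

\textit{Part 6: Claim (iii).} The inequality $\cG\le\Gamma_k\cC$ now gives $\vartheta(a-\cI_k)\le\Gamma_k\K(Q,\tilde P)/n+\delta$. Multiplying by $\gamma/\vartheta\le1/\Gamma_k\le1$ shows that \eqref{eq:gibbs} is at most $n\gamma\cI_k+n\delta$. On $\Omega_n$, condition (b) and $g\le e^{2\delta}f/f_0$ give $\prod_tg(Z_t)\le e^{3n\delta-n\cI_k}\prod_tf(Z_t)$. With (a) and $\gamma\le1$, the expectation in (iii) is at most $e^{5n\delta}=e^{n\epsilon}$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:critical}}
Put $\gamma_0=1/(2k+2)$. In the first case let $\gamma_1=1/(k+1)$. In the second, fix $\gamma_1$ with $\max\{\alpha,\gamma_0\}<\gamma_1<1/\Gamma_k$. The function $L(b)=\log\E[\one_{\Omega_n}e^{-br_n(\theta)}]$ is convex on $b>0$.

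Proposition~\ref{prop:moment}(i), applied to $\sqrt{g_\theta}$, gives $L(\gamma_0)\le n\epsilon-n\gamma_0\ell(\theta)$. Part (i) or part (iii), applied to $g_\theta$, gives $L(\gamma_1)\le n\epsilon$. Also $L(0+)\le0$. By convexity,
\[
L(\alpha)\le n\epsilon-cn\ell(\theta),\qquad c=\min\Bigl\{\alpha,\ \gamma_0\frac{\gamma_1-\alpha}{\gamma_1-\gamma_0}\Bigr\}.
\]
By Fubini's theorem and Markov's inequality, with probability at least $1-2\epsilon$,
\[
\log\pi(e^{cn\ell-\alpha r_n})\le n\epsilon+\log(1/\epsilon).
\]
Now (F1) gives \eqref{eq:pac}. Since $\epsilon$ is arbitrary, Lemma~\ref{lem:basic} with $\psi=cn\ell$ gives $\vb(\ell)\to0$ in probability. The loss is bounded, so convergence in mean follows.

For the corollary, repeat the last steps with $\psi=n\Delta_R(g_\theta)^2/(4k+4)$, using Proposition~\ref{prop:moment}(ii). \qed

\subsection{Proof of Theorem~\ref{thm:convex}}
Let $\beta=(k+1)\alpha>1$. Take labels in $\{-1,1\}$ with $\nu$ uniform. Let the $U_t$ be i.i.d.\ with mean $\delta\in(0,1)$, independent of the data. The cost is $\cC=\E\log(1+\delta U_0)>0$, and it tends to $0$ with $\delta$. Put $\sigma=(\beta-1)\cC/(2\alpha)$.

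For a set $O$ with $q(O)>0$, let $f_*(y|x)=(1-s)f_0(y|x)+s\one_O(y)/q(O)$. Define
\[
h(x,y;u,v)=e^{-\sigma}(1+\delta v)\prod_{i=1}^k(1+\delta u_i)\qquad\text{for }y\notin O .
\]
For $y\in O$, let $h$ be the number $h_0(x,u)$ determined by \eqref{eq:norm}. The kernel $f_*$ gives $O$ mass at least $s$, so
\[
|h_0(x,u)-1|\le s^{-1}\Bigl|1-e^{-\sigma}\prod_{i=1}^k(1+\delta u_i)\Bigr| .
\]
Fix $\delta$ so small that both expressions for $h$ lie in $[2/3,4/3]$, whatever $O$ is. Then
\[
\alpha\,\E\log h(Z_0;U_{-k}^0)-\cC\ge\tfrac12(\beta-1)\cC-\alpha q(O)\log2,\qquad\mu(\bar h)\le e^{-\sigma}+\tfrac43q(O).
\]
As $q$ has no atoms, we can choose $O$ so that the first bound is positive and the second is less than one. Apply Lemma~\ref{lem:plant} with $R=S^{k+1}$ and $\eta=c=(1-\mu(\bar h))/2$. Every $\theta\neq\theta_*$ then has $\mu(g_\theta)\le1-c$ and $1/2\le g_\theta\le2$. Finally, enlarge the model to its convex hull and keep the prior. This preserves (C) and the bounds $1/2\le g_\theta\le2$. \qed

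\subsection{Proof of Theorem~\ref{thm:rate}}
Let $m_t=\mu(\varphi_tg_\theta^\beta)=\E[g_\theta(Z_t)^\beta\mid X_{-\infty}^{t-k-1}]$. Since $xe^{1-x}\le1$, successive conditioning shows that the product of $g_\theta(Z_t)^\beta e^{1-m_t}$ over one residue class modulo $k+1$ has mean at most one. By H\"older's inequality,
\begin{equation}\label{eq:mart}
\E\exp\Bigl\{-\alpha r_n(\theta)+\frac n{k+1}\bigl(1-\mu(\bar\varphi g_\theta^\beta)\bigr)\Bigr\}\le1 .
\end{equation}
Put $w=2\bar\varphi-1$ and $p=1/(1-\beta)$. Then $\mu(w)=1$, so $\Xi_n\ge0$. Integrating Young's inequality $wg_\theta^\beta\le\beta g_\theta+(1-\beta)w_+^p$ gives
\[
2\bigl(1-\mu(\bar\varphi g_\theta^\beta)\bigr)\ge1-\mu(g_\theta^\beta)-\Xi_n\ge\min\{\beta,1-\beta\}\,\ell(\theta)-\Xi_n .
\]
The last step holds because $b\mapsto1-\mu(g_\theta^b)$ is concave and nonnegative on $(0,1]$, with value $\ell(\theta)/2$ at $1/2$. Let $\psi=n\min\{\beta,1-\beta\}\ell/(2k+2)$. By \eqref{eq:mart} and Jensen's inequality, $\E\log\pi(e^{\psi-\alpha r_n})\le n\E\,\Xi_n/(2k+2)$. Taking expectations in Lemma~\ref{lem:basic} proves the bound.

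For the two examples we use $w_+^p-1-p(w-1)\le C(w-1)^2$. This holds on every bounded interval, and on all of $\mathbb R$ if $p\le2$. So it suffices to bound $\E\,\mu((\bar\varphi-1)^2)$. For a Markov chain with transition density $f$ with respect to $q$, we have $\varphi_t(z)=f(z_0|X_{t-k-1})$.

In case (i), let $a_j$ be the mixing coefficients. Ibragimov's covariance inequality \cite{Ibr} bounds the covariance at lag $j$ by $4\|f\|_\infty^2a_j$, which gives the bound $8n^{-1}\|f\|_\infty^2\sum_{j\ge0}a_j$. In case (ii), with coefficient $\phi$, Mehler's formula gives $f(y|x)=\sum_{i\ge0}\phi^iH_i(x)H_i(y)$ for the orthonormal Hermite polynomials of $q$. The sequence $H_i(X_t)$ has autocorrelations $\phi^{i|t|}$, which gives the bound $n^{-1}\sum_{i\ge1}\phi^{2i}(1+|\phi|^i)/(1-|\phi|^i)$. \qed

\subsection{Proof of Proposition~\ref{prop:sticky}}
Fix an integer $M$. At level $n$, cut $[0,1]$ into $2n^4$ equal cells. In each cell, independently mark one of $M$ equal subintervals, chosen uniformly. Let $\chi=3/2$ on $[0,1/2)$ and $\chi=1/2$ elsewhere, and put $p_\omega=\chi\cdot(1+M\one_{\text{marked}})/2$. This density gives mass $3/4$ to $[0,1/2)$. It is at least $1/4$ everywhere, and at least $M/4$ on the marked set. Give level $n$ prior mass $1/(2n(n+1))$.

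By the Borel--Cantelli lemma, the distinct values among $X_1^n$ a.s.\ eventually lie in distinct cells of level $n$. Let $K_n$ be the number of values that occur at least $2/\alpha$ times. The holding times are geometric, so $K_n/n$ converges a.s.\ to a positive constant. All these values are marked with probability $M^{-K_n}$. Hence
\[
\E_\omega\prod_{t=1}^np_\omega(X_t)^\alpha\ge M^{-K_n}4^{-\alpha n}M^{2K_n}.
\]
For large $M$ this grows exponentially, so the posterior mass of $\theta_*$ vanishes. \qed

\subsection{Proof of Theorem~\ref{thm:true}}
Choose a labelling with $\alpha\cG>\cC$, and take $f_*=f_0$. Let $h^*$ be the density of the first measure in \eqref{eq:gain} with respect to the second, with $h^*=1$ at the exceptional pairs $(x,u)$. It satisfies \eqref{eq:norm}, and $\E\log h^*(Z_0;U_{-k}^0)=\cG$.

Let $h_1$ be $\min\{h^*,M\}$ plus the function of $(x,u)$, with values in $[0,1]$, that restores \eqref{eq:norm}. Put $h=(1-\delta)h_1+\delta\chi$, where $\chi$ is either $1$ or
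\[
1+\tfrac12\bigl(\one_O(y)-P(X_0\in O\mid X_{-k}^{-1}=x)\bigr).
\]
In both cases $h$ satisfies \eqref{eq:norm} and lies in $[\delta/2,M+2]$. Since $h\ge(1-\delta)\min\{h^*,M\}$, we have $\alpha\E\log h>\cC$ for large $M$ and small $\delta$.

The conditional law of $X_0$ has no atoms, so for some dyadic cube $O$ the two choices of $\chi$ differ on a set of positive $\mu$-measure. For at least one of them, $\bar h=(1-\delta)\bar h_1+\delta\chi$ is not $\mu$-a.e.\ equal to $1$. Rectangles determine measures, so $c=\Delta_R(\bar h)\ne0$ for some rectangle $R$. Apply Lemma~\ref{lem:plant} with $\eta=|c|/2$. \qed

\subsection{Proof of Theorem~\ref{thm:gamma}}
When $I(A;B|C)$ and $I(V;A,B|C)$ are finite, the chain rule gives
\begin{equation}\label{eq:identity}
I(V;A|C)+I(V;B|C)-I(V;A,B|C)=I(A;B|C)-I(A;B|C,V).
\end{equation}
Thus $\tau(A,B|C)=0$ if $A$ and $B$ are independent given $C$. Next, suppose that $A'$ is a function of $(A,C)$ and that $B$ is independent of $A$ given $(A',C)$. Replacing $A$ by $A'$ cannot decrease the right side of \eqref{eq:identity}, and cannot increase $I(V;A,B|C)$. Hence
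\begin{equation}\label{eq:suff}
\tau(A,B|C)\le\tau(A',B|C).
\end{equation}

\textit{Part (i).} Take a labelling of finite cost and $j>k$. Write $Y_t=(X_t,U_t)$, $A=X_{-j}^{-k-1}$, $C=X_{-k}^{-1}$ and $V=U_{-k}^{-1}$. Comparing \eqref{eq:gain} at orders $k$ and $j$ gives
\begin{align*}
\cG-(D_{j+1}-D_j)&=I(X_0;A|C)-I(Y_0;Y_{-j}^{-k-1}\mid C,V)\\
&\le I(X_0;A|C)-I(X_0;A|C,V)\le\tau_k\,I(V;A,X_0|C).
\end{align*}
The last mutual information is at most $D'=\E\,\K\bigl(\Law(V|X_{-j}^0),\bigotimes_{i=-k}^{-1}\nu(\cdot|X_i)\bigr)$. There are at least $(N-j)/k$ disjoint intervals $[t-k,t-1]$ with $[t-j,t]\subseteq[1,N]$. So (F2) gives $D_N\ge(N-j)D'/k$, and therefore $D'\le k\cC$. We conclude that $\cG\le D_{j+1}-D_j+k\tau_k\cC$. Averaging over $j$ gives $\cG\le(1+k\tau_k)\cC$.

\textit{Part (ii).} If the data are Markov of order $k$, then $\tau_k=0$ and (i) applies. Otherwise there are a finite partition and $j\ge1$ with $I(X_0;\xi_{-k-j}^{-k-1}\mid X_{-k}^{-1})>0$. Take $U_t=\xi_{t-j}^{t-1}$, with $\nu$ uniform on the $L$ words of length $j$. Then $\cC\le\log L$. Since $U_0$ is a function of $(X_{-1},U_{-1})$, formula \eqref{eq:gain} gives
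\[
\cG=\log L+I(X_0;U_{-k}^{-1}\mid X_{-k}^{-1})>\log L .
\]
Hence $\Gamma_k>1$.

\textit{Part (iii).} Let $V$ satisfy $I(V;X_{-1},X_1|X_0)<\infty$. Given the process, draw the $U_t$ independently from the conditional law of $V$ given $X_{-1}^1$, evaluated at $X_{t-1}^{t+1}$. Take $\nu=\Law(V|X_0)$. Then $D_1=0$, and (F2) gives
\[
\cG=D_2\ge I(V;X_1|X_0)+I(V;X_{-1}|X_0),\qquad\cC\le I(V;X_{-1},X_1|X_0).
\]
Since $\cG\le\Gamma_1\cC$ for every such $V$, we get $\tau(X_{-1},X_1|X_0)\le\Gamma_1-1$. For a chain of order two, \eqref{eq:suff} gives $\tau_1\le\tau(X_{-1},X_1|X_0)$, and equality follows from (i). \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}
Suppose that, given $C$, the pair $(A,B)$ is Gaussian with a fixed correlation $\phi\in[0,1)$. We claim that $\tau(A,B|C)=\phi$. Let $P$ be this Gaussian law, and let $Q$ have finite divergence from it. Apply (F1) to $\log(FG)$, where $F=(dQ_A/dP_A)^{1/(1+\phi)}$ and $G=(dQ_B/dP_B)^{1/(1+\phi)}$. By (F5),
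\[
\K(Q_A,P_A)+\K(Q_B,P_B)\le(1+\phi)\K(Q,P).
\]
Taking $Q=\Law(A,B|C,V)$ and averaging gives $\tau\le\phi$. For the reverse inequality, standardize $A$ and $B$ given $C$, and let $V=\delta(A+B)+N$ with $N$ an independent standard normal. As $\delta\to0$,
\[
I(V;A|C)=I(V;B|C)\sim\tfrac12\delta^2(1+\phi)^2,\qquad I(V;A,B|C)\sim\delta^2(1+\phi).
\]
This proves the claim.

For (i), apply \eqref{eq:suff} with $A'=\E[X_0|X_{-j}^{-1}]$. Its correlation with $X_0$ given $X_{-k}^{-1}$ is $(1-\sigma_j^2/\sigma_k^2)^{1/2}$, and the bound follows from Theorem~\ref{thm:gamma}(i). For (ii), the correlation of $X_{-1}$ and $X_1$ given $X_0$ is $\phi_2$. Change the sign of one variable if necessary, and use Theorem~\ref{thm:gamma}(iii).

For (iii), let $s_t=\prod_{i=0}^k\operatorname{sign}X_{t-i}$. Given the process, let the $U_t$ be independent signs with means $\delta s_t$, and let $\nu$ be uniform. Then $\cC\le\kappa$, where $\kappa\sim\delta^2/2$ is the divergence of a sign with mean $\delta$ from a fair sign. Since $s_ts_{t-1}=\operatorname{sign}(X_tX_{t-k-1})$, we have $P(s_1=\dots=s_{k+1})\to1$ as $\phi\uparrow1$. By Fano's inequality, replacing $s_1,\dots,s_k$ by $s_{k+1}$ changes $D_k$ and $D_{k+1}$ by $o(1)$.

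The variables $X_1,\dots,X_{k+1}$ are independent. So $s_{k+1}$ is a function of $X_1^{k+1}$, and it is a fair sign independent of $X_1^k$. After the replacement, $D_{k+1}=(k+1)\kappa$. Also $D_k=O(\delta^4)$, because the conditional density of $U_1^k$ with respect to the uniform law is $1+O(\delta^2)$. Thus $\liminf_{\phi\uparrow1}\Gamma_k\ge k+1-O(\delta^2)$, and we let $\delta\to0$. \qed

\end{document}
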